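# A Mean Shape for Every Distribution of Planar Contours: Uniform Root-$n$ Inference and Optimal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for mean shapes of contours assume that the population is nonfocal or concentrated, and the resulting mean need not be a simple curve. We show that these restrictions can be removed when contours are treated as unlabeled curves. On the space of direct similarity shapes of all Jordan curves, we construct a mean that is defined for every distribution, is always the shape of a Jordan curve, and is Hölder continuous in the distribution. The sample mean has sub-Gaussian error of order $n^{-1/2}$ with an absolute constant, and it is asymptotically Gaussian for every population. For contours of Sobolev smoothness $s>3/2$, the best Hölder exponent that any mean can have is exactly $s/(s+1)$. It is attained by a mean that extends the ordinary average of registered contours. No continuous mean exists for labeled landmarks. As an application, we obtain neighborhood tests that hold their level for all populations and sample sizes.

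## 1. Introduction

The aim of this paper is to give planar contours a mean shape for which inference requires no assumption on the population. Ellingson, Patrangenaru and Ruymgaart (2013) [7] start each contour at the point farthest from its center, regard it as a point of a projective Hilbert space, and define the mean by the leading eigenvector of the averaged Veronese-Whitney (VW) embedding. They derive a central limit theorem and a neighborhood test. The leading eigenvalue has to be simple, the starting point jumps when two points tie for farthest, and nothing forces the eigenvector to trace a simple curve.

We ask whether some other mean is free of all these difficulties. On a projective space, the answer is no, for topological reasons. We show that for contours it is yes, provided that the starting point is forgotten and the symmetric shapes are kept in the sample space. Theorem 3.1 treats all Jordan curves. Theorem 3.2 treats smooth contours, and shows that the ordinary average can be retained on a prescribed region where a registration rule is reliable. Theorem 6.1 shows that the modulus of continuity in Theorem 3.2 is optimal.

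We now review the most closely related work. Fréchet means of shapes go back to Ziezold (1977) [20], and their large sample theory on manifolds, including the shape spaces of Kendall (1984) [13], is due to Bhattacharya and Patrangenaru (2003, 2005) [2]. In infinite dimensions, Dai (2022) [3] proves a central limit theorem on the Hilbert sphere under a support condition, and Jaffe (2024) [12] gives general consistency results. Le Gouic et al. (2023) [14] obtain dimension-free rates when geodesics from the mean can be extended. Moindjié et al. (2025) [16] study Fréchet means of contours that must be aligned in both rotation and parametrization.

Fréchet means do need such hypotheses. They can converge slowly (Eltzner and Huckemann (2019) [8]), cannot be estimated uniformly near distributions with several means (Hundrieser et al. (2024) [11]), and can fail to exist (Tavakoli (2026) [18]).

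Topological obstructions to averaging were studied by Eckmann (1954) [6]. Toruńczyk and West (1980) [19] analyzed the role of the symmetric points in a related quotient by the circle group. Retraction theorems for orbit spaces (Antonyan (1990) [1]) produce continuous maps, but no rates or limit laws. Collapsing points onto nearby singular strata is an idea from Almgren's retraction for unordered tuples (see De Lellis and Spadaro (2011) [4]). Conformal maps were used to represent shapes by Sharon and Mumford (2006) [17]. To our knowledge, the main tool below is new: an arithmetic filter on the harmonics, after which the Procrustes mean is unique and stable.

Section 2 develops this tool. Section 3 defines the shape space and states the main theorems, which are proved in Sections 4 and 5. Section 6 gives the lower bounds, and Section 7 gives the tests. We close with a discussion of limitations.

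## 2. Procrustes means modulo the circle group

Let $\mathbf H$ be the space of square summable complex sequences $x=(x_k)_{k\ge1}$, with standard basis $(e_k)$ and real scalar product $\langle x,y\rangle=\operatorname{Re}\sum x_k\bar y_k$. Put
$$(R_\theta x)_k=e^{2\pi ik\theta}x_k,\qquad (Dx)_k=2\pi ikx_k,\qquad d(x,y)=\min_\theta\|R_\theta x-y\|.$$
Then $d$ is a metric on orbits, and we often denote an orbit by a representative. We write $\Pi_S$ for the projection on the coordinates in $S$, and $|x|=(|x_k|)_k$. Note that $\|\,|x|-|y|\,\|\le d(x,y)$. Sequences are multiplied coordinatewise. A *Procrustes mean* of a random orbit $Z$ is an orbit $y$ minimizing $E\,d(Z,y)^2$.

In this section, fix $K\ge1$, $\rho>0$ and a nonempty rotation invariant set $\mathcal X\subset\mathbf H$ of $d$-diameter at most $\rho$. Distributions on $\mathcal X$ are distributions of orbits. The number $B$ is a sufficiently large absolute constant. Constants $C$ and $O(\cdot)$ in this section are absolute and independent of $B$.

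**DEFINITION 2.1.** A set of integers $S\subset[1,4K]$ is *rigid* if, for each rational $r$ with denominator at most $BK$, either $rS\subset\mathbb Z$ or
$$\|\Pi_S(R_rx-x)\|\ge B\rho\quad\text{for all }x\in\mathcal X.$$
A sequence $\nu\ge0$ is an *admissible filter* if $\nu^2$ is a convex combination of indicators of rigid sets.

The empty set is rigid, and a union of rigid sets is rigid.

**PROPOSITION 2.1.** Let $\nu$ be admissible and let $X$ have distribution $Q$ on $\mathcal X$. Then $\nu X$ has a unique Procrustes mean $M(Q,\nu)$, with the following properties.

(a) For each $x_0\in\mathcal X$, it has a representative $y$ with $\|y-\nu x_0\|\le3\rho$. This representative is an average of vectors $\nu x$ with $x\in\mathcal X$.

(b) There is a rotation invariant map $\xi:\mathcal X\to\mathbf H$, depending on $(Q,\nu)$, with $\|\xi\|\le5\rho$, $\int\xi\,dQ=0$ and $\|\xi(x)-\xi(x')\|\le2d(x,x')$, such that for every $Q'$ on $\mathcal X$,
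$$d\big(M(Q',\nu),M(Q,\nu)\big)\le2\Big\|\int\xi\,dQ'\Big\|.$$

(c) If $\nu'$ is admissible and agrees with $\nu$ outside a set $J$, then
$$d\big(M(Q,\nu'),M(Q,\nu)\big)\le C\|\nu'-\nu\|_\infty\sup_{x\in\mathcal X}\|\Pi_Jx\|.$$

**Proof.** If $\nu=0$, take $M=0$ and $\xi=0$; part (c) is then included in Step 4. Otherwise write $\nu^2=\sum p_S\mathbf 1_S$ over nonempty rigid sets, with $p_S\ge0$ and $p=\sum p_S\le1$ as small as possible. By compactness, $p$ is a lower semicontinuous function of $\nu$. Fix $x_0\in\mathcal X$ and set
$$z_0=\nu x_0,\qquad\varepsilon=\sqrt p\,\rho,\qquad\omega=\|Dz_0\|,\qquad\psi(\theta)=\|R_\theta z_0-z_0\|.$$
Let $V$ be the span of the coordinates $k\le4K$. On $V$ we have $\|D\|\le8\pi K$. A *fraction* will mean a rational with denominator at most $N=\lfloor BK\rfloor$. For a fraction $r$, let $p_r$ be the total weight of the sets with $rS\not\subset\mathbb Z$. Rigidity gives $\psi(r)^2\ge p_rB^2\rho^2$.

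*Step 1: two arithmetic estimates.* Suppose that $S$ is nonempty and rigid, that $r$ has denominator $q$, and that $rS\subset\mathbb Z$. Then $q\le4K$. By Bézout's identity, there is a reduced fraction $r'$ with denominator $q'\in(N-q,N]$ and $|r-r'|=1/(qq')$. Since $q'\ge BK/2>4K$, we have $r'S\not\subset\mathbb Z$. Hence
$$B\rho\le\|\Pi_S(R_{r'-r}x_0-x_0)\|\le\|D\Pi_Sx_0\|/(qq').$$
We square and sum with weights $p_S$, first with $r=0$ and then with a general $r$, to obtain
$$\omega\ge B^2K\varepsilon/2,\qquad\text{and}\qquad\omega\ge qB^2K\varepsilon/3\ \text{ if }p_r<p/2.\tag{2.1}$$

Next, write any $\theta$ as $r+\eta$, where $r$ is a nearest fraction. For $k\le4K$, all multiples of $1/k$ are fractions, so $|k\eta|\le\operatorname{dist}(k\theta,\mathbb Z)\le1/2$. It follows that $\frac2\pi|\eta|\omega\le\psi(\eta)\le\psi(\theta)$. Since $\psi$ is even and subadditive,
$$\psi(r)+|\eta|\omega\le4\psi(\theta).\tag{2.2}$$

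*Step 2: a criterion for global optimality.* Let $\mathcal K$ be the closed convex hull of the vectors $R_\eta\nu x$ with $\|x-x_0\|\le\rho$ and $|\eta|\le10\varepsilon/\omega$. Let $\Pi^r$ project on the coordinates with $kr\notin\mathbb Z$. We claim that for all $z\in\mathcal K$ and all fractions $r$,
$$\|D(z-z_0)\|\le C\omega/B^2,\qquad\|\Pi^r(z-z_0)\|\le C\psi(r)/B.\tag{2.3}$$
The first bound follows from $\|z-z_0\|\le11\varepsilon$ and (2.1). For the second, we have $\|\Pi^r\nu(x-x_0)\|\le\sqrt{p_r}\,\rho\le\psi(r)/B$, so it remains to bound $\|\Pi^r(R_\eta z_0-z_0)\|$.

If $p_r\ge p/2$, this is at most $10\varepsilon\le C\psi(r)/B$. If $p_r<p/2$, then (2.1) gives $|\eta|\le30/(qB^2K)$, while $\psi(r)\ge(4/q)\|\Pi^rz_0\|$. The quantity is then at most $8\pi K|\eta|\,\|\Pi^rz_0\|\le C\psi(r)/B^2$. This proves (2.3).

Let $y,z\in\mathcal K$, $\xi=z-y$, and $\theta=r+\eta$ as in Step 1. Then
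$$\|R_\theta\xi-\xi\|\le2\|\Pi^r\xi\|+|\eta|\,\|D\xi\|\le C\psi(\theta)/B.\tag{2.4}$$
Applied to $y-z_0$, this shows that $\frac12\psi(\theta)\le\|R_\theta y-y\|\le2\psi(\theta)$. If also $\langle z,Dy\rangle=0$, then
$$|\langle\xi,R_\theta y-y\rangle|\le C\psi(\theta)^2/B.\tag{2.5}$$
To see this, write $R_\theta y-y=R_\eta(R_ry-y)+(R_\eta y-y)$. The first term lies in the range of $\Pi^r$ and contributes at most $2\psi(r)\|\Pi^r\xi\|$. Since $\langle\xi,Dy\rangle=0$, the second contributes at most $\frac12\eta^2\|D\xi\|\,\|Dy\|$. Now use (2.2) and (2.3).

Suppose that $Z$ is a random vector in $\mathcal K$, that $y=EZ$, and that $\langle Z,Dy\rangle=0$ almost surely. We claim that $y$ is the unique Procrustes mean of $Z$. Put $\xi=Z-y$. Take any $y'\in\mathbf H$, rotated so that $\|y'-y\|=d(y',y)$. For any $\theta$, put $\ell=\|R_\theta y'-y\|\ge\|y'-y\|$. Then $\psi(\theta)\le2\|R_\theta y-y\|\le4\ell$. By (2.4) and (2.5), for large $B$,
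$$\langle\xi,R_\theta y'-y'\rangle=\langle R_{-\theta}\xi-\xi,y'-y\rangle+\langle\xi,R_\theta y-y\rangle\le\ell^2/4.$$
Expanding the square gives
$$\|Z-R_\theta y'\|^2\ge\|\xi\|^2+\tfrac12\|y'-y\|^2-2\langle\xi,y'-y\rangle.$$
We minimize over $\theta$ and take expectations. This yields $E\,d(Z,y')^2\ge E\,d(Z,y)^2+\frac12d(y,y')^2$, which proves the claim.

*Step 3: a point satisfying the criterion.* Let $z,y\in V$ with $\|z-z_0\|\le2\varepsilon$ and $\|y-z_0\|\le3\varepsilon$. On the interval $|\eta|\le10\varepsilon/\omega$, the function
$$\langle R_\eta z,Dy\rangle=\tfrac12\partial_\eta\|R_\eta z-y\|^2$$
has derivative $\omega^2(1+O(B^{-2}))$, by (2.1). Its modulus at $0$ is at most $5\varepsilon\|Dy\|$. It therefore has a unique zero $\eta$ in the interval, and $|\eta|\le6\varepsilon/\omega$.

Put $G(z,y)=R_\eta z$ and $\tau=Dz_0/\omega$. The map $G$ is smooth, and $\|G(z,y)-y\|\le\|z-y\|$. Implicit differentiation gives
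$$\|\partial_zG\|\le3,\qquad\partial_yG=\frac{DG\otimes DG}{\langle DG,Dy\rangle}=\tau\otimes\tau+O(B^{-2}).$$
Choose measurably, in each orbit of $\mathcal X$, a representative $\tilde x$ with $\|\tilde x-x_0\|\le\rho$. Let $\Pi^\perp$ be the projection on $\tau^\perp$. For any $Q'$ on $\mathcal X$, and any admissible $\nu'$ close enough to $\nu$, consider the equation
$$y=\Pi^\perp\int G(\nu'\tilde x,y)\,dQ'(x),\qquad y\in V\cap\tau^\perp,\quad\|y-z_0\|\le3\varepsilon.\tag{2.6}$$
The right side is $\frac14$-Lipschitz in $y$ and moves $z_0\in\tau^\perp$ by at most $2\varepsilon$. Thus (2.6) has a unique solution.

At this solution, $\int G\,dQ'-y$ is parallel to $\tau$ and orthogonal to $Dy$, so it vanishes. By lower semicontinuity of $p$, the quantities belonging to $\nu'$ satisfy $6\varepsilon/\omega\le10\varepsilon'/\omega'$. Step 2, applied to $\nu'$, shows that the solution represents the unique Procrustes mean $M(Q',\nu')$. This proves uniqueness and (a).

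*Step 4: stability.* Let $y$ solve (2.6) for $(Q,\nu)$, and put $\xi(x)=G(\nu\tilde x,y)-y$. The contraction property gives the displayed inequality in (b). For two values $\xi,\xi'$ of this map, (2.5) gives
$$\|(R_\theta y-y)+(\xi-\xi')\|^2\ge\tfrac12\|R_\theta y-y\|^2+\|\xi-\xi'\|^2.$$
Together with (2.4), this implies $\|R_\theta(y+\xi)-(y+\xi')\|\ge\frac12\|\xi-\xi'\|$ for all $\theta$. Hence $\|\xi(x)-\xi(x')\|\le2d(\nu x,\nu x')\le2d(x,x')$, and (b) follows.

For $\nu'$ close to $\nu$, the contraction property also gives
$$d\big(M(Q,\nu'),M(Q,\nu)\big)\le4\sup_{x\in\mathcal X}\|(\nu'-\nu)x\|.$$
By (a), this remains true when $\nu=0$. Apply this local bound along the admissible path $\nu_\lambda=((1-\lambda)\nu^2+\lambda\nu'^2)^{1/2}$. Its velocity vanishes outside $J$, and each coordinate of the velocity is bounded by $\|\nu'-\nu\|_\infty\min(\lambda,1-\lambda)^{-1/2}$. Integration over $\lambda\in[0,1]$ proves (c). ∎

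From now on $B$ is fixed.

## 3. The similarity shape space of unlabeled contours

A *contour* is a Jordan curve in $\mathbb C$. Map $\{|z|>1\}$ conformally onto its exterior, fixing $\infty$. By Carathéodory's theorem, the map extends to a parametrization of the contour. After a direct similarity, it has the form
$$f_x(z)=z+\sum_{k\ge2}x_kz^{1-k}.$$
Set $x_1=0$. The direct similarity shape determines $x$ exactly up to the rotations $R_\theta$, which change the starting point. The space $\Sigma$ of all shapes of contours is thus a set of orbits in $\mathbf H$, and we give it the metric $d$. Conversely, $x$ represents a contour whenever $f_x$ is continuous and injective on $|z|\ge1$.

The circle is $x=0$. A shape has $q$-fold rotational symmetry when $x_k=0$ for all $k$ not divisible by $q$. It is *asymmetric* if this holds for no $q\ge2$.

We use the area theorem and the Goluzin distortion inequality (see Duren (1983) [5]). If $f_x$ is injective on $|z|>1$, then
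$$\sum_k(k-1)|x_k|^2\le1,\qquad|f_x(z)-f_x(z')|\ge(1-e^{-2h})|z-z'|\quad\text{for }|z|,|z'|\ge e^h>1.\tag{3.1}$$
In particular, $\|x\|\le1$ and $d\le2$ on $\Sigma$.

**REMARK 3.1.** The squared VW chord distance of [7] between the parametrized curves $f_x$ and $f_y$ is
$$\frac{2(\|x-y\|^2+\|x\wedge y\|^2)}{(1+\|x\|^2)(1+\|y\|^2)}.$$
Minimized over starting points, the chord distance therefore lies between $d/\sqrt2$ and $\sqrt2\,d$. The remaining difference from [7] is that we parametrize by equilibrium measure instead of arclength.

**DEFINITION 3.1.** A *mean* on $\mathcal C\subset\Sigma$ is a weakly continuous map $m$ from the Borel probability measures on $\mathcal C$ to $\Sigma$ such that $m(\delta_x)=x$.

For $0<\alpha\le1$, let $W_\alpha(P,P')$ be the infimum of $E\,d(X,X')^\alpha$ over couplings of $P$ and $P'$. It metrizes weak convergence, and $W_\alpha\le W_1^\alpha$. Let $P_n$ be the empirical distribution of $n$ independent observations from $P$.

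**THEOREM 3.1.** There are a mean $m$ on $\Sigma$ and an absolute constant $C$ such that, with $\alpha=1/8$, the following hold for all distributions $P,P'$.

(i) $d(m(P),m(P'))\le C\,W_\alpha(P,P')$.

(ii) For all $n\ge1$ and $t\ge0$,
$$\Pr\{d(m(P_n),m(P))>C(1+t)/\sqrt n\}\le e^{-t^2}.$$

(iii) There are representatives $\hat\mu_n$ of $m(P_n)$ and $\mu$ of $m(P)$ such that $\sqrt n(\hat\mu_n-\mu)$ converges in distribution in $\mathbf H$ to a centered, possibly degenerate, Gaussian vector.

For $s>3/2$ and $A\ge2$, let $\mathcal C(s,A)$ be the compact set of shapes satisfying
$$\|x\|_s^2:=\sum k^{2s}|x_k|^2\le A^2,\qquad|f_x(z)-f_x(z')|\ge|z-z'|/A\quad\text{for }|z|,|z'|\ge1.$$
Every $C^\infty$ regular contour belongs to $\mathcal C(s,A)$ for some $A$.

An *anchor* is a smooth complex function $u$ of finitely many coordinates, with $u(R_\theta x)=e^{2\pi i\theta}u(x)$. If $u(x)\ne0$, let $x^u$ be the representative at which $u$ is positive. An anchor is thus a rule for choosing the starting point. One example is a large multiple of $x_3\bar x_2$. Another is the best fit of finitely many coefficients to an asymmetric template, multiplied by a cutoff.

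**THEOREM 3.2.** For every $s>3/2$, $A\ge2$ and anchor $u$, there is a mean on $\mathcal C(s,A)$ satisfying (i)–(iii), with $\alpha=s/(s+1)$ and $C=C(s,A,u)$, and also the following.

(iv) If $X\sim P$, $|u(X)|\ge1$ almost surely, and $EX^u\in\mathcal C(s,A)$, then $m(P)=EX^u$.

No mean on $\mathcal C(s,A)$ satisfies $d(m(P),m(P'))\le C\,W_1(P,P')^\alpha$ with $\alpha>s/(s+1)$.

## 4. Construction of the mean shape

We trim the distribution, filter it, take the Procrustes mean, and pass to a level curve of the resulting map. The two theorems use different tunings.

| | Sample space $\mathcal C$ | Smoothness | $\alpha$ | $K$ |
|---|---|---|---|---|
| Theorem 3.1 | $\Sigma$ | $s=1/2,\ A=\sqrt2$ | $1/8$ | $1+\rho^{-1/3}$ |
| Theorem 3.2 | $\mathcal C(s,A)$ | $s,\ A$ | $s/(s+1)$ | $1+\rho^{-1/(s+1)}$ |

Constants are absolute in the first case, and may depend on $s,A,u$ in the second. By (3.1), in both cases the data lie in the compact convex invariant set
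$$\mathcal B=\Big\{x:\ x_1=0,\ \|x\|_s\le A,\ \sum(k-1)|x_k|^2\le1\Big\}.$$
Fix a smooth nondecreasing function $\phi$ that vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.

### 4.1. Trimming and filtering

Given $P$ on $\mathcal C$, put
$$F_P(x)=\int d(x,x')^\alpha\,dP(x'),\qquad v=\int F_P\,dP,\qquad\rho=(10v)^{1/\alpha}.$$
If $v=0$, then $P=\delta_x$ for some $x$, and we set $y(P)=x$. Suppose now that $v>0$. Both tunings satisfy
$$K\rho+K^{-s}\le Cv.\tag{4.1}$$
The set $\mathcal X=\{x\in\mathcal C:F_P(x)\le5v\}$ has diameter at most $\rho$, because $d^\alpha$ is a metric. Define
$$w_P=\phi(4-F_P/v),\qquad Q=\frac{w_P\,P}{\int w_P\,dP},\qquad a=\int|x|\,dQ(x).$$
The denominator is at least $1/2$ by Markov's inequality. The measure $Q$ is carried by $\{F_P\le3v\}$, and $\|\,|x|-a\|\le\rho$ on $\mathcal X$.

Let $S$ range over the finite progressions $\{q,2q,\dots,lq\}$. For rationals $r\in(0,1)$ with $rS\not\subset\mathbb Z$, and for the additional index $0$, define the scores
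$$t_{S,r}=\frac{\|\Pi_S(R_ra-a)\|^2}{(4B\rho)^2}+\frac{\operatorname{den}(r)}{4BK},\qquad t_{S,0}=4-\frac{\max S}{K},$$
where $\operatorname{den}(r)$ is the denominator of $r$. Let $U_{S,r}$ be independent variables with a common smooth density supported in $[0,1]$. Their only role is to smooth the next formula. Set
$$\Phi_S=\min_r\phi(t_{S,r}-U_{S,r}),\qquad\nu_k=\Big(E\max_{S\ni k}\Phi_S^2\Big)^{1/2}.\tag{4.2}$$
Below, primes denote the quantities belonging to a second distribution $P'$.

**LEMMA 4.1.** (a) If $Q'$ is carried by $\mathcal X$ and $\rho'/\rho,\ K'/K\in[0.95,1.05]$, then $\nu'$ is admissible for $(\mathcal X,\rho,K)$. In particular, $\nu$ is admissible.

(b) If $\|a'-a\|/\rho+|v'-v|/v\le\delta$ and $\delta$ is small, then $\|\nu'-\nu\|_\infty\le C\delta$. Locally, $\nu$ is a differentiable function of $v$ and finitely many $a_k$.

(c) With $J=\{k:\nu_k<1\}$, we have $\|\Pi_{J\cap[1,K]}a\|\le CK\rho$.

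**Proof.** (a) If $\Phi'_S>0$, all the scores $t'_{S,r}$ exceed $1$. Hence $\max S<3K'\le4K$, and $\|\Pi_S(R_ra'-a')\|\ge3B\rho$ whenever $\operatorname{den}(r)\le BK$ and $rS\not\subset\mathbb Z$. Since $\|\,|x|-a'\|\le\rho$ on $\mathcal X$, the set $S$ is rigid. If $L$ is an independent uniform variable on $(0,1)$, then $\nu'^2$ is the expected indicator of the rigid set $\bigcup\{S:\Phi_S'^2>L\}$.

(b) Clipping the scores to $[0,3]$ does not affect (4.2). The clipped scores all change by $O(\delta)$, uniformly in $S$ and $r$. Maxima, minima and $L^2$ norms preserve this bound.

Sets with $\max S\ge3K$ and rationals with $\operatorname{den}(r)\ge12BK$ play no role. Thus, locally, $\nu_k^2$ is a convolution with a smooth density in finitely many scores, and is smooth. This gives differentiability where $\nu_k>0$. Where $\nu_k=0$, a perturbation of size $\delta$ gives $\nu'_k\le\phi(1+C\delta)=o(\delta)$, so the derivative exists and is zero.

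(c) Start with $q_0=1$, and let $S_i$ be the set of multiples of $q_i$ in $[1,K]$. Stop if $S_i$ is empty or if all its scores are at least $3$. In either case $S_i\cap J=\emptyset$.

Otherwise there is an $r$ with $q_ir\notin\mathbb Z$, $\operatorname{den}(r)<12BK$ and $\|\Pi_{S_i}(R_ra-a)\|<7B\rho$. Put $l_i=\operatorname{den}(q_ir)\ge2$ and $q_{i+1}=l_iq_i$. For $k\in S_i\setminus S_{i+1}$ we have $|e^{2\pi ikr}-1|\ge4/l_i$, so
$$\|\Pi_{S_i\setminus S_{i+1}}a\|\le2Bl_i\rho.$$
The product of all the $l_i$ except the last is at most $K$, and hence so is their sum. The last is less than $12BK$. Summing over $i$ proves (c). ∎

We define the preliminary mean by $y(P)=M(Q,\nu)$. By Proposition 2.1(a), Lemma 4.1(c) and (4.1), it lies in $\mathcal B$, and for each $x\in\mathcal X$ it has a representative $y$ with
$$\|\Pi_{[1,K]}(y-x)\|\le CK\rho,\qquad\|y-x\|\le Cv.\tag{4.3}$$

### 4.2. The basic inequality

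One inequality will control both perturbations of the population and sampling error.

**DEFINITION 4.1.** A map $Y$ from distributions to a metric space is *stable* if there is a constant $C$ with the following property. For each $P$ there is a Hilbert space valued function $g_P$ on $\mathcal C$, with $\|g_P(x)-g_P(x')\|\le d(x,x')^\alpha$, such that for all $P'$,
$$\operatorname{dist}(Y(P),Y(P'))\le C\Delta,\qquad\Delta=\int|F_P-F_{P'}|\,d(P+P')+\Big\|\int g_P\,d(P'-P)\Big\|.$$

A Lipschitz function of finitely many stable maps is stable, as one sees by concatenating and rescaling the functions $g_P$. The identity $v'-v=\int(F_{P'}-F_P)\,d(P+P')$ gives $|v'-v|\le\Delta$, so $v$ is stable.

**PROPOSITION 4.1.** The map $P\mapsto y(P)$ is stable.

**Proof.** If $v=0$, take $g_P=0$. Otherwise let $\xi$ be the map of Proposition 2.1(b), and put $\zeta(x)=(|x|-a,\ \xi(x))/\rho$ on $\mathcal X$. This function is bounded by $C$, and
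$$\|\zeta(x)-\zeta(x')\|\le Cd(x,x')/\rho\le Cd(x,x')^\alpha/v.$$
The weight $w_P$ is $C/v$-Lipschitz for $d^\alpha$ on all of $\mathcal C$ and vanishes off $\mathcal X$. We may therefore take $g_P=c_1vw_P\zeta$, extended by zero, for a fixed small $c_1>0$. Note also that
$$\iint d^\alpha\,dP\,dP'=\int F_{P'}\,dP\le v+\Delta.\tag{4.4}$$
Let $c>0$ be a small constant.

*Case $\Delta\ge cv$.* Here $v+v'\le C\Delta$. Choose $x,x'$ with $F_P(x)\le v$ and $F_{P'}(x')\le v'$. By (4.4), $d(x,x')^\alpha\le2v+v'+\Delta$. Since $d\le2d^\alpha$, (4.3) gives $d(y(P),y(P'))\le C\Delta$.

*Case $\Delta=\delta v$ with $\delta<c$.* The ratios $v'/v$, $\rho'/\rho$ and $K'/K$ are $1+O(\delta)$. If $F_{P'}(x)\le3v'$, then (4.4) gives $F_P(x)\le3v'+v+\Delta\le5v$. So $Q'$ is carried by $\mathcal X$, and both $\nu$ and $\nu'$ are admissible for $(\mathcal X,\rho,K)$.

We have $|w_{P'}-w_P|\le C(|F_{P'}-F_P|+|v'-v|)/v$, and hence $\int|w_{P'}-w_P|\,dP'\le C\delta$. Since $\int w_P\zeta\,dP=0$, the choice of $g_P$ now gives $\|\int\zeta\,dQ'\|\le C\delta$. That is,
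$$\|a'-a\|+\Big\|\int\xi\,dQ'\Big\|\le C\rho\delta.$$
By Lemma 4.1(b), $\|\nu'-\nu\|_\infty\le C\delta$. The two filters agree outside $J\cup J'$. By Lemma 4.1(c) and (4.1), $\|\Pi_{J\cup J'}x\|\le C(K\rho+K^{-s})\le Cv$ on $\mathcal X$. Parts (b) and (c) of Proposition 2.1 yield
$$d(y(P),y(P'))\le d\big(M(Q,\nu),M(Q',\nu)\big)+d\big(M(Q',\nu),M(Q',\nu')\big)\le C\rho\delta+Cv\delta\le C\Delta.\qquad∎$$

### 4.3. Returning to a simple curve

For $h\ge0$, put $(T_hy)_k=e^{-hk}y_k$, so that $f_{T_hy}(z)=e^{-h}f_y(e^hz)$. If $T_hy$ represents a contour, so does $T_{h'}y$ for every $h'\ge h$. On $|z|\ge e^h$, the function $f_y-f_x$ has Lipschitz constant at most
$$\sum_k(k-1)e^{-hk}|y_k-x_k|.\tag{4.5}$$
For $x=0$, $h=1/2$ and $y\in\mathcal B$, the Cauchy–Schwarz inequality bounds (4.5) by $1/(e-1)<1$. Thus $T_{1/2}y$ represents a contour for every $y\in\mathcal B$.

*The mean of Theorem 3.1.* Take $x\in\mathcal X$ and $y$ as in (4.3), and let $h_0=\rho^{1/4}=100v^2$. At $h=h_0$, as $v\to0$, the sum (4.5) is at most
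$$Ch_0^{-3/2}\big(K\rho+e^{-h_0K/2}\big)=O(\rho^{7/24})=o(h_0).$$
By (3.1), there is an absolute $v_0>0$ such that $T_{h_0}y$ represents a contour whenever $v\le2v_0$. Define
$$m(P)=T_hy(P),\qquad h=100v^2+\tfrac12\phi(v/v_0).$$
This always belongs to $\Sigma$, and $m(\delta_x)=x$. On $\mathcal B$ we have $\|\partial_hT_hy\|\le Ch^{-1/2}$, and $\sqrt h$ is a Lipschitz function of $v$. So $m$ is a Lipschitz function of $(y(P),v)$, and is stable.

*The mean of Theorem 3.2.* We first blend $y=y(P)$ with the anchored average. Put $b(x)=\phi(2|u(x)|)$ and
$$\bar b=\int b\,dP,\qquad\bar x=\int b(x)x^u\,dP,\qquad\beta=\phi(2\bar b),\qquad\gamma=(1-\beta)\,\phi\big(2-4(\bar b-b(y))\big).$$
The integrands are invariant and Lipschitz on $\mathcal B$, since $\|R_\theta x-x\|\le2\pi A|\theta|$ there. Hence $\bar b$ and $\bar x$ are stable. Define
$$y^*=\gamma y\quad\text{if }\bar b\le\tfrac12,\qquad y^*=\gamma y^u+\beta\bar x/\bar b\quad\text{if }\bar b\ge\tfrac13.$$
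In the second formula, $\gamma\neq0$ forces $|u(y)|>1/2$, and the first term is taken to be zero when $\gamma=0$. The two formulas give the same orbit on their overlap, and each is Lipschitz in $(y,\bar b,\bar x)$. Therefore $y^*$ is stable. It lies in $\mathcal B$ because $\beta+\gamma\le1$. It equals $x$ when $P=\delta_x$, and it equals $EX^u$ when $|u(X)|\ge1$ almost surely.

Since $s>3/2$, there is an $\varepsilon_0>0$ such that $\sum k|z_k-x_k|<1/A$ whenever $z,x\in\mathcal B$ and $\|z-x\|<\varepsilon_0$. By (4.5), every point of $\mathcal B$ at distance less than $\varepsilon_0$ from $\mathcal C(s,A)$ represents a contour.

Choose a smooth invariant function $h:\mathbf H\to[0,\frac12]$ of finitely many coordinates that equals $0$ on $\mathcal C(s,A)$ and $\frac12$ at the points of $\mathcal B$ at distance at least $\varepsilon_0$ from it. This is possible because two disjoint compact sets have disjoint projections on some finite set of coordinates, and a separating function can be averaged over rotations. Define
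$$m(P)=T_{h(y^*)}y^*.$$
This always belongs to $\Sigma$, fixes point masses, and satisfies (iv). It is stable because $\|\partial_hT_hz\|\le A$ on $\mathcal B$.

For both constructions, $\Delta\le3W_\alpha(P,P')$. This proves (i), and with it weak continuity.

## 5. The sample mean shape and its asymptotic distribution

**Proof of (ii).** Take $P'=P_n$ in Definition 4.1. For fixed $x$, we have $E|F_{P_n}(x)-F_P(x)|\le2/\sqrt n$. At an observation $x=X_i$, conditioning on $X_i$ gives the same bound with an additional $2/n$. Since $g_P$ is Hilbert space valued and does not depend on the sample, $E\|\int g_P\,d(P_n-P)\|\le2/\sqrt n$. Hence $E\Delta\le C/\sqrt n$.

Replacing one observation changes $\Delta$ by at most $C/n$. The bounded differences inequality (McDiarmid (1989) [15]) gives $\Pr(\Delta>E\Delta+Ct/\sqrt n)\le e^{-t^2}$, and (ii) follows from stability. ∎

**Proof of (iii).** If $v=0$, then $P_n=P$. Suppose $v>0$, and let a subscript $n$ denote a sample quantity. Call a statistic *asymptotically linear* if it differs from its population value by $\int\varphi\,d(P_n-P)+o_P(n^{-1/2})$ for some bounded $\varphi$. By Hoeffding (1948) [9], V-statistics with bounded kernels have this property. In particular, $v_n$ has it.

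With probability tending to one, the second case in the proof of Proposition 4.1 applies. Then $Q_n$ is carried by $\mathcal X$, and $\nu_n$ is admissible for $(\mathcal X,\rho,K)$. Taylor's formula gives, with bounded functions $\varphi_1,\varphi_2$,
$$w_{P_n}=w_P+\varphi_1\,(F_{P_n}-F_P)+\varphi_2\,(v_n-v)+O\big((F_{P_n}-F_P)^2+(v_n-v)^2\big).$$
Multiply by a bounded measurable function and integrate against $P_n$. The remainder is $O_P(1/n)$, and the other terms are V-statistics with bounded kernels. Consequently, the $Q_n$-integral of each bounded measurable function is asymptotically linear. This applies to each $a_{n,k}$, so $\nu_n$ is asymptotically linear by Lemma 4.1(b).

If $\nu=0$, its derivative vanishes, and $y(P_n)=o_P(n^{-1/2})$. Otherwise represent $y(P)$ and $y(P_n)$ by the solutions $y$ and $y_n$ of (2.6), which lie in a fixed finite dimensional space. The contraction property gives $y_n-y=O_P(n^{-1/2})$. Expanding $G$ at $(\nu\tilde x,y)$, we obtain
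$$\Big(I-\Pi^\perp\!\int\partial_yG\,dQ\Big)(y_n-y)=\Pi^\perp\!\int\xi\,dQ_n+\Pi^\perp\!\int\partial_zG\big[(\nu_n-\nu)\tilde x\big]\,dQ+o_P(n^{-1/2}).$$
The operator on the left is within $1/4$ of the identity. So $y_n$ is asymptotically linear.

In Theorem 3.1, the mean is a smooth function of $(y_n,v_n)$, and is therefore asymptotically linear.

In Theorem 3.2, $y_n^*$ is locally a smooth function of $(y_n,\bar b_n,\bar x_n)$. So $y_n^*$ and $h_n=h(y_n^*)$ are asymptotically linear. Because $y_n^*$ is bounded in $\|\cdot\|_s$, it converges to $y^*$ in probability in the Sobolev norm $\|\cdot\|_1$. With $h=h(y^*)$, it follows that
$$T_{h_n}y_n^*-T_hy^*=T_h(y_n^*-y^*)+(h_n-h)\,\partial_hT_hy^*+o_P(n^{-1/2}).$$
In both cases, the central limit theorem in $\mathbf H$ completes the proof. ∎

## 6. Obstructions to averaging shapes

We first recall why labels must be removed, by an argument of the type used in [6]. If a space carries a weakly continuous mean with values in itself, then $(x,\lambda)\mapsto m((1-\lambda)\delta_x+\lambda\delta_{x_0})$ contracts it to a point. Kendall's spaces $\mathbb CP^{k-2}$, $k\ge3$, and the projective Hilbert space of [7] are not contractible. They therefore carry no such mean.

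For contours, the obstruction is quantitative.

**THEOREM 6.1.** Let $s\ge1$, let $k\ge2$ be an integer, and put $\kappa=(k+1)^{-s}/4$. Let $m$ be a mean on $\Sigma$ or, if $s>3/2$, on $\mathcal C(s,A)$. There is a distribution $P$ with two atoms, at distance at most $2\pi\kappa/k$ from each other, such that $m(P)$ is at distance at least $\kappa$ from both.

**Proof.** Put $x(t)=\kappa(e_k+e^{2\pi it}e_{k+1})$ for $0\le t\le1/k$. We have $\|x(t)\|_s\le1/2$ and $\sum_j(j-1)|x_j(t)|\le1/2$, so these shapes belong to the sample space. Since $x(1/k)=R_{1/k}x(0)$, they form a loop of diameter at most $2\pi\kappa/k$.

The function $I(x)=x_{k+1}^{\,k}\,\bar x_k^{\,k+1}$ is continuous and rotation invariant, and it winds once around $0$ along the loop. The map
$$(t,\lambda)\mapsto m\big((1-\lambda)\delta_{x(t)}+\lambda\delta_{x(0)}\big)$$
contracts the loop, so $I$ vanishes at one of its values. At that value, coordinate $k$ or coordinate $k+1$ is zero. Its distance from every $x(t)$ is therefore at least $\kappa$. ∎

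Here $W_1(P,\delta_{x(0)})\le Ck^{-s-1}$, while $d(m(P),x(0))\ge ck^{-s}$. Letting $k\to\infty$ proves the last assertion of Theorem 3.2. Taking $s=1$ shows that the exponent on $\Sigma$ cannot exceed $1/2$.

**REMARK 6.1.** Consider any metric that is bi-Lipschitz equivalent to $d$. A Fréchet mean of two atoms lies within a fixed multiple of their separation from one of them. By Theorem 6.1, no selection of such Fréchet means is continuous. This covers the extrinsic mean of every bi-Lipschitz embedding.

Huckemann (2012) [10] showed that intrinsic and Ziezold means on finite dimensional shape spaces stay in the manifold part when the data do. A continuous mean cannot have this property.

**THEOREM 6.2.** Let $m$ be a mean on $\Sigma$ or on $\mathcal C(s,A)$, and let $n\ge2$ be a prime power. There are $n$ asymmetric shapes whose sample mean has $n$-fold rotational symmetry.

**Proof.** For small $\kappa>0$ and $|z_1|^2+|z_2|^2=1$, the formula
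$$\iota([z_1:z_2])=\kappa\,(z_1^2e_2+z_1^3e_3+z_2^4e_4+z_2^5e_5)$$
defines a continuous map from $\mathbb CP^1$ to the asymmetric shapes in the sample space. Taking sample means gives a continuous symmetric map $\Gamma:(\mathbb CP^1)^n\to\Sigma$ that equals $\iota$ on the diagonal.

Suppose that no value of $\Gamma$ has $n$-fold symmetry. By compactness, there is a finite set $S$ of integers not divisible by $n$ such that $\Pi_S\Gamma$ never vanishes. Let $L$ be the least common multiple of $S$. Since $n$ is a prime power, it does not divide $L$.

The map $\Lambda(x)=[x_k^{L/k}]_{k\in S}$ sends the range of $\Gamma$ continuously into a complex projective space. By symmetry, $\Lambda\circ\Gamma$ pulls the hyperplane class back to $c$ times the sum of the $n$ standard generators of $H^2((\mathbb CP^1)^n;\mathbb Z)$, for some integer $c$. Its degree on the diagonal is thus $nc$. But $\Lambda\circ\iota$ is given by homogeneous polynomials of degree $L$ with no common zero, so its degree is $L$. Hence $L=nc$, a contradiction. ∎

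## 7. Neighborhood tests and confidence regions

Let $m$ be either of the means constructed in Section 4. For $0<p<1$, put $r_n=C(1+\sqrt{\log(1/p)})/\sqrt n$, with $C$ as in (ii).

**PROPOSITION 7.1.** The following hold for all populations, all sample sizes and all $\delta\ge0$.

(a) The closed ball of radius $r_n$ about $m(P_n)$ covers $m(P)$ with probability at least $1-p$.

(b) The test that rejects $H_0:d(m(P),m_0)\le\delta$ when $d(m(P_n),m_0)>\delta+r_n$ has level at most $p$. Its power is at least $1-p$ whenever $d(m(P),m_0)>\delta+2r_n$.

(c) The two-sample test that rejects $H_0:d(m(P),m(P'))\le\delta$ when $d(m(P_n),m(P'_{n'}))>\delta+r_n+r_{n'}$ has level at most $2p$.

**Proof.** Part (a) is (ii). Parts (b) and (c) follow from (a) and the triangle inequality. ∎

## 8. Discussion

Unlabeled contours admit a continuous mean with distribution-free root-$n$ inference, while labeled configurations admit no continuous mean at all. The reason is that a mean of contours can pass through symmetric shapes when the registration becomes ambiguous. Theorem 6.2 shows that it must do so. Theorems 3.2 and 6.1 determine the cost for smooth contours: a population of spread $\sigma$ may have its mean displaced by order $\sigma^{s/(s+1)}$, and no larger displacement is needed.

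The results have limitations. Our constants are far too large for the bounds of Section 7 to be used as they stand. The mean of Theorem 3.1 smooths heavily, and it returns the circle unless the population is very concentrated. Theorem 3.2 is closer to practice, since by (iv) it leaves the registered average unchanged on a prescribed region. For arbitrary Jordan curves, the metric $d$ gives little weight to deep narrow inlets, whereas on $\mathcal C(s,A)$ convergence in $d$ is equivalent to $C^1$ convergence of the aligned parametrizations.

Finally, we have located the optimal exponent on the space of all Jordan curves only between $1/8$ and $1/2$. Its exact value remains open.
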